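# SHARP SAMPLING THRESHOLDS FOR NONCONVEX SPARSE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $k$-sparse signals in $\mathbb C^n$ from complex Gaussian intensities by $\ell_p$ minimization. Xia and Zhou proved that $m\gtrsim k+pk\log(n/k)$ measurements suffice, with an unspecified constant. We determine the exact thresholds as $p\to0$ and $k\to\infty$, uniformly in $n\ge 2k$. For a fixed signal whose nonzero entries have equal moduli, the threshold is $2k+pk\log(n/k)$. We also give a formula for arbitrary moduli. For the simultaneous recovery of all $k$-sparse signals, the threshold is $2k+(2+\lambda)e^Wk$, where $\lambda=p\log(en/k)$ and $We^W=\lambda/(2+\lambda)$. The sufficient conditions are nonasymptotic, hold for every $0<p\le1$, and contain the theorem of Xia and Zhou.

**Keywords.** Gaussian measurements; $\ell_p$ minimization; Phase transition; Sparse phase retrieval.

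## 1. Introduction

In phase retrieval, a signal $x\in\mathbb C^n$ is observed through the intensities $|Ax|^2$, where $A\in\mathbb C^{m\times n}$ is known. These data can determine $x$ only up to a unimodular factor. Generic matrices with $4n-4$ rows determine every signal in this sense [1], and the minimal number of rows that determines almost every signal is $2n$ [2].

Far fewer rows are needed when $x$ is $k$-sparse: $4k-2$ generic measurements distinguish all such signals [3]. To select the sparse solution, one considers

$$\min_{z\in\mathbb C^n}\|z\|_p^p\qquad\text{s.t. } |Az|^2=|Ax|^2, \tag{1.1}$$

where $0<p\le1$. For $p=1$ and Gaussian $A$, this model succeeds when $m\gtrsim k\log(en/k)$; see [4] for the real case and [5] for the complex case. Xia and Xu [6] proved instance optimality at the same order. To our knowledge, the best dependence on $p$ is due to Xia and Zhou [7, Theorem 3.4], who obtained exact recovery with high probability from

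$$m\gtrsim k+pk\log(n/k) \tag{1.2}$$

complex Gaussian measurements. Their proof uses a restricted isometry property. It identifies neither coefficient in (1.2), gives no converse, and treats all $k$-sparse signals alike.

This leaves the question of how many measurements (1.1) actually needs. We answer it for small $p$, the range in which (1.2) improves on $\ell_1$ minimization. As $p\to0$ and $k\to\infty$, the recovery probability of a fixed signal with equal nonzero moduli jumps from $0$ to $1$ at

$$m=(1+o(1))\big(2k+pk\log(n/k)\big),$$

whatever the size of $n\ge2k$. Signals with widely spread moduli have a smaller threshold, which we compute. We also find the threshold for uniform recovery. It is asymptotic to $4k$ when $p\log(n/k)\to0$, and to $(1.763\ldots)\,pk\log(n/k)$ when $p\log(n/k)\to\infty$.

## 2. Notations

The entries of $A$ are independent $\mathcal N(0,\frac12)+\mathrm i\,\mathcal N(0,\frac12)$ variables, and its rows are $a_i^*$. For Hermitian $Q$, put $\mathscr A(Q)=(a_i^*Qa_i)_{i\le m}$. The operator norm is $\|\cdot\|$, and $\odot$ is the entrywise product.

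For an index set $T$, the vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere, and $A_T$ consists of the columns in $T$. Put $\|A\|_{(s)}=\max_{|T|\le s}\|A_T\|$. The vector $\operatorname{ph}(u)$ has entries $u_i/|u_i|$, with the value $1$ where $u_i=0$.

We say that (1.1) *recovers* $x$ if every feasible $z$ with $\|z\|_p\le\|x\|_p$ satisfies $zz^*=xx^*$. Logarithms are natural, and

$$L=\log(en/k),\qquad \lambda=pL,\qquad \omega=p\log(e/p).$$

The positive constants $C,c$ may change from line to line. They are absolute unless stated otherwise.

## 3. Main Results

For linear measurements, the order in (1.2) is due to Chartrand and Staneva [8], and it is necessary for uniform recovery [9]. Exact linear thresholds are known for $p=1$ [10], and for $p<1$ in the limit $m/n\to1$ [11]. Predictions based on message passing and the replica method appear in [12]. For the phaseless model (1.1), the relevant quantities are the following.

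**Definition 3.1.** If $x$ has exactly $k$ nonzero entries, with moduli $\xi_1\ge\dots\ge\xi_k>0$, set

$$M(x)=\max_{0\le r<k}\Big\{2r+(2+\lambda)\sum_{j>r}(\xi_j/\xi_{r+1})^p\Big\}.$$

Let $W>0$ solve $We^W=\lambda/(2+\lambda)$, and set

$$M_{\rm u}=2k+(2+\lambda)e^Wk.$$

We have $2k\le M(x)\le(2+\lambda)k$, with equality on the right for equal moduli. Also $W\le\lambda/2$ and $e^W<2$. The inequality $e^W\le1+We^W$ gives $M_{\rm u}\le2(2+\lambda)k$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $0<p\le1$, $1\le k\le n$, $t>0$, and*

$$R=3+C_0\big(\omega(2+\lambda)k+pt\big).$$

*(a) If $\|x\|_0=k$ and $m\ge M(x)+R$, then (1.1) recovers $x$ with probability at least $1-e^{-t}$.*

*(b) If $m\ge M_{\rm u}+R$, then with probability at least $1-e^{-t}$, (1.1) recovers every $k$-sparse signal.*

**Remark 3.1.** Taking $t=kL$ in (b) gives (1.2) with probability at least $1-1/\binom nk$, which is [7, Theorem 3.4]. Taking $t=k$ gives $R=o((2+\lambda)k)$ as $p\to0$ and $k\to\infty$.

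The next theorem shows that the leading terms cannot be lowered.

**Theorem 3.2.** *For every $\delta>0$ there are $p_0,k_0>0$ such that the following holds whenever $p\le p_0$, $k\ge k_0$ and $n\ge2k$.*

*(a) If $\|x\|_0=k$ and $m\le M(x)-\delta(2+\lambda)k$, then (1.1) recovers $x$ with probability at most $\delta$.*

*(b) If $m\le M_{\rm u}-\delta(2+\lambda)k$, then the probability that (1.1) recovers every $k$-sparse signal is at most $\delta$.*

Together, the two theorems locate the phase transitions.

**Theorem 3.3.** *Let $p\to0$ and $k\to\infty$, with $n\ge2k$ arbitrary, and fix $\delta>0$. In each case below, the recovery probability tends to $1$ if $m\ge(1+\delta)M$ and to $0$ if $m\le(1-\delta)M$:*

*(a) a fixed signal with $k$ nonzero entries of equal modulus, and $M=2k+pk\log(n/k)$;*

*(b) a fixed signal with $k$ nonzero entries, and $M=M(x)$, provided that $M(x)/((2+\lambda)k)$ stays bounded away from zero, which is automatic for bounded $\lambda$;*

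*(c) all $k$-sparse signals simultaneously, and $M=M_{\rm u}$.*

**Remark 3.2.** These results concern global minimizers and make no claim about algorithms. They do not determine the exact constant at a fixed exponent such as $p=1/2$.

We prove Theorem 3.1 by encoding a competing solution at every resolution and averaging the code lengths against an exponential weight. This average reproduces the $\ell_p$ objective. Description lengths were used for linear recovery by Jalali and Maleki [13].

For Theorem 3.2 we construct a competitor by a Newton-type iteration that adds columns at each step. Two ingredients are adapted from sparse regression codes: successive column selection [14], and the second moment method with one column per block [15].

## 4. Numerical Values

The table evaluates the formulas in Definition 3.1; no simulation is involved.

| $\lambda$ | $\to0$ | $1$ | $2$ | $4$ | $8$ |
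|---|---|---|---|---|---|
| $M(x)/k$, equal moduli | 2 | 3 | 4 | 6 | 10 |
| $M_{\rm u}/k$ | 4 | 5.88 | 7.69 | 11.25 | 18.32 |

If half of the nonzero moduli equal $1$ and the other half equal $4^{-1/p}$, then

$$M(x)/k=\max\{2+\lambda/2,\ 5(2+\lambda)/8\}.$$

For this signal, the small entries alone determine the threshold when $\lambda<6$.

## 5. Proofs

We use three standard facts. First, for a real standard Gaussian $N\times d$ matrix $G$, with probability at least $1-2e^{-\tau^2/2}$, all unit vectors $u$ satisfy

$$\sqrt N-\sqrt d-\tau\le\|Gu\|_2\le\sqrt N+\sqrt d+\tau; \tag{5.1}$$

see [16, Corollary 5.35]. Apply this to real and imaginary parts and take a union bound over supports. For each integer $s\ge k$, with probability at least $1-e^{-t}/2$, we get

$$\|A\|_{(s)}^2\le C(m+sL+t). \tag{5.2}$$

The other two facts are

$$\|Au\|_2\le\|A\|_{(s)}\big(\|u\|_2+\|u\|_1/\sqrt s\big),\qquad \|u\|_p^p\le\|u\|_0^{1-p/2}\|u\|_2^p. \tag{5.3}$$

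The first follows by splitting $u$ into blocks of size $s$ in decreasing order of modulus. The second is Hölder's inequality.

### 5.1. Proof of Theorem 3.1

**Step 1: the form of a competitor.** Suppose that $x$ is supported in $S$, where $|S|=k$, and is not recovered. Let $z$ be a feasible vector with $\|z\|_p\le\|x\|_p$ and $zz^*\ne xx^*$. Rotate $z$ and rescale both vectors by a positive number so that $\langle z,x\rangle\ge0$ and $h=z-x$ has $\|h\|_2^2=k$. Define

$$\beta=\frac{\|h\|_2}{\|z+x\|_2}\in(0,1],\qquad f=\beta(z+x),\qquad Q=\frac{fh^*+hf^*}2=\beta(zz^*-xx^*).$$

Then $\mathscr A(Q)=0$. Since $\|f\|_2^2=k$ and $f^*h$ is real, $\|Q\|\ge|f^*Qh|/k\ge k/2$.

Set

$$J=\{j\in S:|z_j|<|h_j|\},\qquad w=h+x_J,\qquad v=x_J+\beta x_{S\setminus J}.$$

Then $|w_j|=\min(|z_j|,|h_j|)$ for every $j$, and

$$h=w-v_J,\qquad f=2v_{S\setminus J}+\beta(v_J+w). \tag{5.4}$$

Since $|x_j|\le2|h_j|$ on $J$ and $\beta\|x\|_2\le\sqrt k$, we have $\|v\|_2\le3\sqrt k$.

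The inequality $\|z\|_p\le\|x\|_p$ says that

$$\|w_{S^c}\|_p^p\le\sum_{j\in S}(|x_j|^p-|z_j|^p). \tag{5.5}$$

For $j\in S\setminus J$, concavity gives

$$|x_j|^p-|z_j|^p\le(|z_j|+|h_j|)^p-|z_j|^p\le(2^p-1)|h_j|^p\le p|h_j|^p. \tag{5.6}$$

Thus $|x_j|^p-|z_j|^p+|w_j|^p\le(1+p)|h_j|^p$ on $S\setminus J$. The same inequality holds on $J$, where its left side is $|x_j|^p\le2^p|h_j|^p$. As $\|h_S\|_p^p\le k$, we obtain

$$\|w\|_p^p\le(1+p)k,\qquad\|w\|_2^2\le k,\qquad\|w\|_1\le\|w\|_p^p+\|w\|_2^2\le3k. \tag{5.7}$$

**Step 2: one event for all resolutions.** Define a family $\mathcal F$ of triples $(S,J,V)$, where $J\subset S$ and $V$ is a real subspace of dimension at most $D$.

- In (a), take $S=\operatorname{supp}x$ and $V=\operatorname{span}_{\mathbb R}\{x_J,x_{S\setminus J}\}$. Here $D=2$ and $\log|\mathcal F|\le k$.
- In (b), take all $S$ of size $k$ and $V=\mathbb C^S$. Here $D=2k$ and $\log|\mathcal F|\le kL+k$.

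For each integer $\ell\ge0$, put $\varepsilon=e^{-\ell}$. Fix an $\varepsilon\sqrt k$-net of the ball of radius $3\sqrt k$ in $V$ with at most $(7/\varepsilon)^D$ points. Fix also an $\varepsilon$-net of $[0,1]$ with at most $2/\varepsilon$ points.

A *code* consists of $\ell$, a triple in $\mathcal F$, net points $v',\beta'$, and a vector $q\in\mathbb Z[\mathrm i]^n$. Substituting $(v',\beta',\varepsilon q)$ for $(v,\beta,w)$ in (5.4) defines $h',f'$, and we put $Q'=(f'h'^*+h'f'^*)/2$. Assign to the code the length

$$H=\log|\mathcal F|+(D+1+p)\ell+Ck\log\frac ep+\sum_{q_j\ne0}\Big(L\mathbf 1_{j\notin S}+C\log\frac ep+(2+p)\log|q_j|\Big).$$

For a large absolute $C$, the sum of $e^{-H}$ over all codes is at most $1/2$. Indeed, $\sum_{a\in\mathbb Z[\mathrm i]\setminus\{0\}}|a|^{-2-p}\lesssim1/p$, so summation over $q$ contributes at most $2^k(1+k/n)^n\le(2e)^k$. Summation over $\ell$ and the nets contributes at most $4\cdot49^k/p$.

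For fixed Hermitian $Q'\ne0$, the variable $a_i^*Q'a_i$ is a combination of independent standard exponentials whose coefficients are the eigenvalues of $Q'$. Its density is therefore at most $1/\|Q'\|$. The volume of the $\ell_1$ ball gives

$$\mathbb P\big(\|\mathscr A(Q')\|_1\le\sigma m\|Q'\|\big)\le(2e\sigma)^m\qquad(\sigma>0).$$

Hence, with probability at least $1-e^{-t}/2$, every code satisfies

$$\|\mathscr A(Q')\|_1\ge\frac{m\|Q'\|}{2e}\,e^{-(H+t)/m}. \tag{5.8}$$

We work on this event and on (5.2), for one value of $s$ specified below.

**Step 3: encoding the competitor.** At resolution $\ell$, choose net points nearest to $v$ and $\beta$. Obtain $q$ by rounding the real and imaginary parts of $w/\varepsilon$ toward zero. Let $H_\ell$ be the length of this code.

We have $|\varepsilon q_j|\le|w_j|$ and $|w_j-\varepsilon q_j|\le\min(|w_j|,\sqrt2\varepsilon)$. By (5.7), both $u=h-h'$ and $u=f-f'$ satisfy

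$$\|u\|_2\le C\varepsilon^{1-p/2}\sqrt k,\qquad\|u\|_1\le C\varepsilon^{1-p}k. \tag{5.9}$$

Each of $h,f,h',f'$ has $\ell_2$ norm at most $C\sqrt k$ and $\ell_1$ norm at most $Ck$. It follows that $\|Q'\|\ge k/4$ when $\varepsilon$ is below an absolute constant. For such $\varepsilon$, (5.8), the identity $\mathscr A(Q)=0$ and the Cauchy–Schwarz inequality yield

$$c\,mk\,e^{-(H_\ell+t)/m}\le\|Af'\|_2\|A(h-h')\|_2+\|Ah\|_2\|A(f-f')\|_2. \tag{5.10}$$

Let $p_*$ be a small absolute constant, to be fixed in Step 4.

Suppose first that $p>p_*$. Then $m\ge cC_0(kL+t)$. Fix a small absolute $\varepsilon=e^{-\ell}$ and take $s=\lceil k/\varepsilon\rceil$. If $C_0$ is large in terms of $\varepsilon$, then (5.2) gives $\|A\|_{(s)}^2\le Cm$ with $C$ independent of $\varepsilon$. By (5.3) and (5.9), the right side of (5.10) is at most $C\sqrt\varepsilon\,mk$. For $\varepsilon$ small enough, this forces $m\le H_\ell+t$. But $\|q\|_2^2\le k/\varepsilon^2$ implies $H_\ell\le C_\varepsilon kL$, a contradiction for large $C_0$.

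Now let $p\le p_*$ and take $s=k$. Since $m\ge R\ge p^2kL+pt$, we have $\|A\|_{(k)}^2\le Cm/p^2$. The right side of (5.10) is at most $C\varepsilon^{1-p}mk/p^2$, so

$$m\big((1-p)\ell-C\log(e/p)\big)\le H_\ell+t. \tag{5.11}$$

After enlarging $C$, this holds for every $\ell\ge0$, because the left side is negative for the finitely many excluded values.

**Step 4: averaging.** Let $U$ be a standard exponential variable, fix $\tau\in[0,1]$, and take $\ell=\lfloor(\tau+U)/p\rfloor$. Then $1+\tau-p\le\mathbb E(p\ell)\le1+\tau$. We have $|q_j|^p\le e^{\tau+U}|w_j|^p$, and $\mathbb E(U+a)_+\le e^a$ for every real $a$. Therefore

$$\mathbb P(q_j\ne0)\le e^\tau|w_j|^p,\qquad p\,\mathbb E\log_+|q_j|\le e^\tau|w_j|^p.$$

Multiply (5.11) by $p$, take expectations, and use (5.7):

$$(1-C\omega)(1+\tau)m\le p\log|\mathcal F|+(D+1)(1+\tau)+e^\tau\Phi+C\omega k+pt, \tag{5.12}$$

where $\Phi=2\|w_S\|_p^p+(2+\lambda)\|w_{S^c}\|_p^p$.

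For (b), use $\Phi\le(1+p)(2+\lambda)k$ and choose $\tau=W$. Since $\lambda+(2+\lambda)e^W=(1+W)(2+\lambda)e^W$, we get

$$(1-C\omega)m\le M+3+C\omega(2+\lambda)k+pt \tag{5.13}$$

with $M=M_{\rm u}$.

For (a), choose $\tau=0$. By (5.5),

$$\Phi\le\sum_{j\in S}\Big(2|w_j|^p+(2+\lambda)(|x_j|^p-|z_j|^p)\Big).$$

Let $T=\{j:|x_j|>2/p\}$ and $r=|T|$. Each term with $j\notin T$ is at most $(2+\lambda)|x_j|^p$. If $r<k$, these terms sum to at most

$$(2/p)^p(2+\lambda)\sum_{j>r}(\xi_j/\xi_{r+1})^p.$$

For $j\in T\cap J$ we have $|h_j|>1/p$, so $|x_j|^p-|z_j|^p\le|h_j|^p\le p|h_j|^2$. Together with (5.6), this gives $\sum_{j\in T}(|x_j|^p-|z_j|^p)\le2pk$. Moreover, $2|w_j|^p\le2+p|h_j|^2$, so $2\|w_T\|_p^p\le2r+pk$. Thus

$$\Phi\le(2/p)^pM(x)+3p(2+\lambda)k\le M(x)+C\omega(2+\lambda)k.$$

This also holds for $r=k$, because $M(x)\ge2k$. Hence (5.13) holds with $M=M(x)$.

Choose $p_*$ so that $C\omega\le1/2$ in (5.13). Since $M\le2(2+\lambda)k$, inequality (5.13) contradicts $m\ge M+R$ for large $C_0$. □

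### 5.2. Proof of Theorem 3.2

We may assume $\delta\le1/2$. It suffices to show that the failure probability tends to one along every admissible sequence with $p\to0$ and $k\to\infty$. We pass to subsequences freely, and write "w.h.p." for "with probability tending to one". Removing rows enlarges the feasible set, so failure for one value of $m$ implies failure for all smaller values.

For $\phi\in\mathbb C^m$ with unimodular entries, define the real-linear map

$$B_{\phi,T}:\mathbb C^T\to\mathbb R^m,\qquad B_{\phi,T}u=\operatorname{Re}(\bar\phi\odot Au).$$

If $\phi$ is independent of $A_T$, then $\sqrt2B_{\phi,T}$ is a real standard Gaussian $m\times2|T|$ matrix.

#### 5.2.1. Auxiliary Results

A dimension count settles the case of small $\lambda$.

**Lemma 5.1.** *If $\|x\|_0=k$ and $m\le2k-2$, then almost surely $x$ is not recovered. If $n\ge2k$ and $m\le4k-5$, then almost surely some $k$-sparse signal is not recovered.*

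*Proof.* Let $S=\operatorname{supp}x$. The derivative of $z\mapsto|Az|$ on $\mathbb C^S$ at $x$ is $B=B_{\operatorname{ph}(Ax),S}$, and $Bx=|Ax|$. The restriction $G$ of $B$ to the complex orthogonal complement of $x$ is a Gaussian $m\times(2k-2)$ matrix independent of $Ax$. It is almost surely onto.

Thus the feasible set in $\mathbb C^S$ is a manifold near $x$, with tangent vector $x-G^\dagger|Ax|$, where $\dagger$ denotes the pseudoinverse. Given $G$, the derivative of $\|\cdot\|_p^p$ along this vector is an affine function of $|Ax|$ with constant term $p\|x\|_p^p\neq0$. It is almost surely nonzero, so $x$ is not a minimizer.

For the second claim, let $v,v'$ range over vectors on two disjoint supports of size $k-1$ that avoid the index $1$. The map

$$(v,v')\mapsto|A(e_1+v)|-|A(e_1+v')|$$

vanishes at $0$. Its derivative there is a Gaussian $m\times(4k-4)$ matrix. By the implicit function theorem it has another zero, which gives two inequivalent $k$-sparse signals with the same data. □

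If $\lambda<\delta/4$, the hypotheses of Theorem 3.2 imply $m\le(2-\delta)k$ in (a) and $m\le(4-\delta)k$ in (b), so Lemma 5.1 applies.

Otherwise, increase $m$ to $\lfloor M(x)-\delta(2+\lambda)k/2\rfloor$ in (a), and to $\lfloor M_{\rm u}-\delta(2+\lambda)k\rfloor$ in (b). Using Lemma 5.1 once more, we may assume for the rest of this subsection that

$$\lambda\ge\delta/4,\qquad\max\{2k-1,\ \delta(2+\lambda)k/4\}\le m\le2(2+\lambda)k. \tag{5.14}$$

From now on $C,c$ may depend on $\delta$. We have $L\ge c/p\to\infty$ and $cpkL\le m\le CpkL$.

Fix $\eta\in(0,1/10]$, small in terms of $\delta$, and put

$$\theta=e^{-\eta/p},\qquad K=e^{\eta^2/p},\qquad\alpha=(1+2\eta)\eta/\lambda\le1/2.$$

Constants that depend on $\eta$ carry a subscript. All estimates are asserted sufficiently far along the sequence. By (5.2) with $t=kL$, and by splitting $T$ into sets of size at most $k$, w.h.p.

$$\|A_T\|^2\le C\lceil|T|/k\rceil\,m/p\qquad\text{for every }T. \tag{5.15}$$

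**Lemma 5.2.** *Let $G$ be a real standard Gaussian $d\times N$ matrix with $d\ge2$ and $N\ge n/L^2$. Fix $u\in\mathbb R^d$ and a positive integer $b\le kL$. With probability at least $1-e^{-kL}$, there is $w=w(G,u)\in\mathbb R^N$ such that*

$$\|w\|_0\le b,\qquad\|w\|_2\le2\|u\|_2/\sqrt d,\qquad\|u-Gw\|_2\le e^{-(1-\eta)bL/d}\|u\|_2.$$

*The last factor is at most $\theta/2$ if $b\ge\alpha d$, and at most $\theta^4$ if $b\ge4\alpha d$.*

*Proof.* Assume $u\neq0$ and put $\Lambda=(1-\eta)L$. Scan the columns, starting with residual $u$. Accept a column $g$ if $\|g\|_2^2\ge d/4$ and the sine of its angle with the residual is at most $e^{-\Lambda/d}$. On acceptance, subtract from the residual its projection onto $g$.

The squared sine has law $\operatorname{Beta}(a,1/2)$ with $a=(d-1)/2$, and it is independent of $\|g\|_2$. The acceptance probability $\pi_0$ therefore does not depend on the past, and

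$$\pi_0\ge\frac c{\mathrm B(a,1/2)}\int_{2\Lambda/d}^\infty\frac{e^{-as}\,ds}{\sqrt{1-e^{-s}}}\ge c\int_\Lambda^\infty\frac{e^{-s}}{\sqrt s}\,ds\ge\frac{ce^{-\Lambda}}{\sqrt L}.$$

Here we used $1-e^{-s}\le s$ and $\sqrt a\,\mathrm B(a,1/2)\le C$. Hence $N\pi_0\ge cke^{\eta L}L^{-5/2}\ge8kL$. Chernoff's bound gives at least $b$ acceptances with probability at least $1-e^{-kL}$.

Stop after $b$ acceptances, and let $w$ collect the projection coefficients. The residual bound is immediate. By Pythagoras' theorem, $\sum_jw_j^2\|g_j\|_2^2\le\|u\|_2^2$, which bounds $\|w\|_2$. The last claim follows from $(1-\eta)(1+2\eta)>1$. □

**Lemma 5.3.** *W.h.p., for all $\phi$ and $T$, the map $B_{\phi,T}$ has at least $\min(2|T|,m)-3\eta m$ singular values that are at least $\sqrt m/K$.*

*Proof.* Adding columns does not decrease singular values. It therefore suffices to show that, whenever $d=2|T|\le(1-\eta)m$, at most $\eta m$ of the $d$ singular values are below $\sqrt m/K$.

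Fix $\phi$ and $T$, and let $G=\sqrt2B_{\phi,T}$. Suppose that more than $\eta m$ singular values of $G$ are below $3\sqrt m/K$. Then

$$\det(G^\top G/m)\le(9/K^2)^{\eta m}\exp(\|G\|_F^2/m).$$

So either $\|G\|_F^2>\eta m^2\log K$, or this determinant is at most $(9/K)^{\eta m}$. The first event has probability at most $2^{m^2/2}K^{-\eta m^2/4}$.

For the second event, $\det(G^\top G)$ is a product of $d$ independent $\chi^2$ variables, each with more than $\eta m$ degrees of freedom. Put $a=\lfloor\eta m/4\rfloor$. The bound $\mathbb E(\chi_\nu^2)^{-a}\le(\nu-2a)^{-a}$ gives

$$\mathbb E\det(G^\top G/m)^{-a}\le(2/\eta)^{am}.$$

By Markov's inequality, the two events together have probability at most $\exp(-c_\eta m^2/p)\le\exp(-c_\eta kmL)$.

There are at most $e^{mL}$ relevant sets $T$. The vectors $\phi$ admit an $\ell_\infty$ net of mesh $1/(KL)$ with at most $(7KL)^m\le e^{CmL}$ points. Since $k\to\infty$, the union bound tends to zero. Finally, (5.15) gives $\|A_T\|\le C\sqrt{mL}\le L\sqrt m$. Moving $\phi$ to the net thus changes each singular value by at most $\sqrt m/K$, and $2\sqrt2<3$. □

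The next lemma turns an approximate solution into an exact one at a precise $\ell_p$ cost. Put $I=\{1,\dots,\lfloor n/2\rfloor\}$.

**Lemma 5.4.** *Let $\rho>0$ and $0\le s_0<k$ be deterministic. Let $z_0\in\mathbb C^I$, $y\in(0,\infty)^m$ and a set $T_0\subset I$ of size $s_0$ be functions of $A_I$. Suppose that w.h.p.*

$$\big\|y-|Az_0|\big\|_2\le\rho\sqrt m,\qquad\frac\rho m\sum_i\frac1{y_i}\le\theta^3. \tag{5.16}$$

*Then w.h.p. there is $\Delta$ supported in $T_0\cup I^c$ such that $|A(z_0+\Delta)|=y$, $\|\Delta\|_2\le K^2\rho$, and*

$$\|\Delta_{I^c}\|_p^p\le\Big(\frac\rho{\sqrt k}\Big)^p\Big(\frac{m-2s_0}{2+\lambda}+C\eta k\Big).$$

*Proof.* Let $\nu=\lceil\eta^{-1}\log((2+\lambda)/\eta)\rceil$. Then $\nu\le L$ and $\nu\le C_\eta\log m$. Split $I^c$ into $\nu+1$ pools, each of size at least $n/L^2\ge8m$. Define

$$\rho_j=\theta^j\rho,\qquad d_j=(m-2s_0)(1-2\alpha)^j+4\eta m,\qquad b_j=\lceil\alpha d_j\rceil,\qquad s_{j+1}=s_j+b_j.$$

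Then $c_\eta k\le b_j\le Ck$. Summing a geometric series gives $m-2s_j\le(m-2s_0)(1-2\alpha)^j$.

For $j\le\nu$ we construct $z_j$ and $T_j$, depending only on $A_I$ and the first $j$ pools, such that

$$|T_j|=s_j,\qquad\operatorname{supp}(z_j-z_0)\subset T_j,\qquad\big\|y-|Az_j|\big\|_2\le\rho_j\sqrt m. \tag{5.17}$$

*(a) The linear step.* Put $\phi=\operatorname{ph}(Az_j)$, $u=y-|Az_j|$ and $B=B_{\phi,T_j}$. Abort if (5.16) fails, or if (5.15) or the conclusion of Lemma 5.3 fails for this $\phi$ and $T_j$. This decision depends only on the past. The probability of ever aborting for these reasons is $o(1)$.

Let $V\subset\mathbb R^m$ be spanned by the left singular vectors of $B$ with singular values at least $\sqrt m/K$. Its codimension is at most $d_j-\eta m$. Choose a subspace $E\supset V^\perp+\mathbb Ru$ with $\eta m\le\dim E\le d_j$, and write $P_E$ for the orthogonal projection onto it.

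Multiply the rows of the next pool by $\bar\phi$, and write the result as $(G+\mathrm iG')/\sqrt2$. Given the past, $G$ and $G'$ are independent real standard Gaussian matrices. Apply Lemma 5.2 to $P_EG$ and $\sqrt2u$. It gives a real $b_j$-sparse vector $w$ in this pool with

$$\|w\|_2\le C_\eta\rho_j,\qquad P_EGw/\sqrt2=u+u',\qquad\|u'\|_2\le\rho_{j+1}\sqrt m/2.$$

The vector $g=P_{E^\perp}Gw/\sqrt2$ lies in $V$. Put $h=-B^\dagger g\in\mathbb C^{T_j}$ and $z_{j+1}=z_j+w+h$. Form $T_{j+1}$ by adding to $T_j$ a set of $b_j$ indices from the pool that contains $\operatorname{supp}w$. Then

$$\bar\phi\odot Az_{j+1}=y+u'+\mathrm i\zeta,\qquad\zeta=G'w/\sqrt2+\operatorname{Im}(\bar\phi\odot Ah). \tag{5.18}$$

*(b) The nonlinear error.* Condition on the past and on $P_EG$. Then $w$ is fixed, and $g$ and $G'w/\sqrt2$ are independent centered Gaussian vectors whose covariances have norm at most $\|w\|_2^2/2$.

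The restriction of $B^\dagger$ to $V$ has norm at most $K/\sqrt m$. Hence $\|w+h\|_2\le C_\eta K\rho_j$, except with probability $e^{-cm}$. By (5.15), each $\zeta_i$ is a centered Gaussian variable with variance at most

$$C_\eta\rho_j^2K^2(j+1)/p\le(j+1)K^3\rho_j^2.$$

Since $0\le\sqrt{y_i^2+\zeta_i^2}-y_i\le\min(|\zeta_i|,\zeta_i^2/y_i)$, (5.16) gives

$$\mathbb E\sum_i\Big(\sqrt{y_i^2+\zeta_i^2}-y_i\Big)^2\le\sum_i\frac{\mathbb E|\zeta_i|^3}{y_i}\le C(j+1)^{3/2}K^{9/2}\theta^{j+3}\rho_j^2m.$$

By Markov's inequality, the sum exceeds $\rho_{j+1}^2m/4$ with probability at most $C(j+1)^{3/2}K^{9/2}\theta^{j+1}$. Otherwise (5.18) proves (5.17) for $j+1$.

Over all steps, the failure probability is at most

$$o(1)+\nu(e^{-kL}+e^{-cm})+CK^{9/2}\theta=o(1).$$

*(c) The last correction and the cost.* Regard $8m$ columns of the last pool as a real $2m\times8m$ matrix, and apply (5.1) to its transpose. W.h.p. there is a real vector $w'$ on these columns with

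$$Aw'=\operatorname{ph}(Az_\nu)\odot y-Az_\nu,\qquad\|w'\|_2\le2\rho_\nu.$$

Set $\Delta=z_\nu-z_0+w'$. Then $|A(z_0+\Delta)|=y$ and $\|\Delta\|_2\le K^2\rho$.

Only the steps $j,j+1,\dots$ change the coordinates in $T_{j+1}\setminus T_j$, so $\Delta$ has $\ell_2$ norm at most $K^2\rho_j$ on that set. By (5.3),

$$\Big(\frac{\sqrt k}\rho\Big)^p\|\Delta_{I^c}\|_p^p\le(1+o(1))e^{2\eta^2}\sum_{j\ge0}b_je^{-\eta j}+8me^{-\eta\nu}.$$

The last term is at most $16\eta k$. Finally,

$$\sum_{j\ge0}b_je^{-\eta j}\le e^\eta\Big(\frac{\alpha(m-2s_0)}{\eta+2\alpha}+4\alpha m+\frac1\eta\Big)\le\frac{m-2s_0}{2+\lambda}+C\eta k,$$

because $\alpha/(\eta+2\alpha)\le(1+2\eta)/(2+\lambda)$, $\alpha m\le C\eta k$ and $m/(2+\lambda)\le2k$. □

#### 5.2.2. Proof of (a) in Theorem 3.2

Assume $S=\operatorname{supp}x\subset I$. Let $r$ attain the maximum in $M(x)$, and normalize $\xi_{r+1}=1$. Let $T_0$ index the $r$ largest entries of $x$, and put $x'=x-x_{T_0}$. Then $\|x'\|_2\le\sqrt k$ and

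$$\|x'\|_p^p=\frac{M(x)-2r}{2+\lambda}\ge\frac{m-2r}{2+\lambda}+\frac{\delta k}2. \tag{5.19}$$

W.h.p. $\|Ax'\|_2\le2\sqrt m\|x'\|_2$. Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and apply Lemma 5.2 to $\sqrt2A_{I\setminus S}$ and $\sqrt2Ax'$, with $b=\lceil8\alpha m\rceil\le C\eta k$. We obtain a $b$-sparse vector $w$ supported in $I\setminus S$ such that

$$\|w\|_2\le4\sqrt k,\qquad\|Ax'-Aw\|_2\le\rho\sqrt m,\qquad\text{where }\rho=2\theta^4\|x'\|_2.$$

In particular, $\|w\|_p^p\le C\eta k$.

Take $z_0=x_{T_0}+w$ and $y=|Ax|$. The first condition in (5.16) holds. The second holds w.h.p. by Markov's inequality, since $\mathbb E(1/y_i)=\sqrt\pi/\|x\|_2$. Lemma 5.4 therefore gives a feasible vector $z=z_0+\Delta$.

On $T_0$ we have $|x_j|\ge1$, so $|x_j+\Delta_j|^p\le|x_j|^p+p|\Delta_j|$. These increments sum to at most $p\sqrt kK^2\rho\le pk$. Using $\rho\le\sqrt k$ and (5.19), we find

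$$\|z\|_p^p-\|x\|_p^p\le pk+C\eta k+\frac{m-2r}{2+\lambda}-\|x'\|_p^p\le(p+C\eta-\delta/2)k.$$

This is negative when $\eta$ is small in terms of $\delta$. □

#### 5.2.3. Proof of (b) in Theorem 3.2

Since $e^W<2$, the hypothesis gives

$$m-2k\le(1-\delta/2)(2+\lambda)e^Wk,\qquad W(m-2k)\le(1-\delta/2)\lambda k. \tag{5.20}$$

Put $\varepsilon=e^{-W/p}$, $\rho=\varepsilon\sqrt k/p$ and $Bu=\operatorname{Re}(\overline{\operatorname{ph}(Ae_1)}\odot Au)$. By (5.14), $W\ge c$, so $\varepsilon\to0$.

**Step 1: a vector close to the kernel.** We claim that w.h.p. there is a vector $v$, depending only on $A_I$, with $\kappa=k-1$ nonzero entries in $I\setminus\{1\}$, all of modulus in $[1,2]$, such that

$$\|Bv\|_2\le\rho\sqrt m/2. \tag{5.21}$$

Choose $\kappa$ disjoint blocks of size $N=\lfloor n/(4k)\rfloor$ in $I\setminus\{1\}$, so that $\log N=(1-o(1))L$. Draw $v$ by choosing, independently in each block, a uniform index and a uniform value in the annulus $\{a\in\mathbb C:1\le|a|\le2\}$. Write $\hat v=v/\|v\|_2$ and

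$$X=\mathbb E_v\exp(-\|B\hat v\|_2^2/\varepsilon^2).$$

Let $v'$ be an independent copy of $v$, and put $\tau=\operatorname{Re}\langle\hat v,\hat v'\rangle$. Gaussian integration gives

$$\mathbb EX=(1+\varepsilon^{-2})^{-m/2},\qquad\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\Big(1-\frac{\tau^2}{(1+\varepsilon^2)^2}\Big)^{-m/2}. \tag{5.22}$$

We show that the ratio is $1+o(1)$. Put $\gamma=\delta/64$.

*The region $|\tau|\le1-\gamma$.* Here the integrand is at most $\exp(m\tau^2/(2\gamma))$. Given the moduli,

$$\tau=\sum_{j\le\kappa}c_j\chi_j\cos\psi_j,\qquad 0\le c_j\le4/\kappa,$$

where the $\chi_j$ are Bernoulli$(1/N)$, the $\psi_j$ are uniform angles, and all are independent. For real $s$,

$$\mathbb Ee^{s\chi_j\cos\psi_j}\le1+(\cosh s-1)/N\le\exp(s^2/\log N).$$

For the last inequality, use $\cosh s\le e^{|s|}$ when $|s|\ge\log N$, and the monotonicity of $(\cosh s-1)/s^2$ in $|s|$ otherwise. Thus $\mathbb Ee^{s\tau}\le\exp(16s^2/(\kappa\log N))$. Averaging over $s\sim\mathcal N(0,m/\gamma)$ gives

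$$\mathbb Ee^{m\tau^2/(2\gamma)}\le\Big(1-\frac{32m}{\gamma\kappa\log N}\Big)^{-1/2}=1+o(1).$$

*The region $|\tau|>1-\gamma$.* For $0<\sigma\le2\gamma$ we claim that

$$\mathbb P(1-|\tau|\le\sigma)\le C^k\sigma^{-1/2}(\sigma/N)^{(1-8\gamma)\kappa}. \tag{5.23}$$

By symmetry, consider $\tau\ge1-\sigma$, which means $\|\hat v-\hat v'\|_2^2\le2\sigma$. A block with different indices contributes at least $1/(2\kappa)$ to this squared distance. The indices must therefore agree on some set of $l\ge(1-8\gamma)\kappa$ blocks.

There are at most $2^\kappa$ such sets, and agreement on a given one has probability $N^{-l}$. Given $v$, the values of $v'$ on these blocks must lie within $C\sqrt{\kappa\sigma}$ of a fixed segment of length at most $2\sqrt\kappa$ in $\mathbb R^{2l}$. This region is covered by $C/\sqrt\sigma$ balls, each of volume at most $(C\sigma)^l$. The values have joint density at most one, which proves (5.23).

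The integrand in (5.22) is at most $(2/(1-|\tau|+\varepsilon^2))^{m/2}$. Sum over the dyadic ranges of $1-|\tau|$ with upper endpoints $\sigma=2^i\varepsilon^2\le2\gamma$, $i\ge0$. Since $m\ge2k-1$, the resulting bounds decrease geometrically in $i$. By (5.20), $W\le\lambda/2$ and $m=o(kL)$, the region contributes at most

$$C^m\exp\Big(\frac Wp(m-2k+16\gamma k+3)-(1-8\gamma)\kappa\log N\Big)\le\exp\big((-\delta/2+16\gamma+o(1))kL\big)=o(1).$$

Chebyshev's inequality now gives $X\ge\mathbb EX/2$ w.h.p. A minimizer of $\|B\hat v\|_2$ over the admissible vectors then satisfies $\|B\hat v\|_2^2\le C\varepsilon^2m/p$. This implies (5.21).

**Step 2: two competing signals.** We linearize the measurements by adding one large reference entry, as in holography. For fixed $n,m,k,p$, almost surely, as $\mu\to\infty$,

$$|A(\mu e_1+u)|=\mu|Ae_1|+Bu+O(1/\mu), \tag{5.24}$$

uniformly for $u$ in any bounded set.

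Take $z_0=\mu e_1$, $y=|A(\mu e_1+v)|$ and $T_0=\operatorname{supp}v$. If the deterministic number $\mu=\mu(n,m,k,p)$ is large enough, then (5.21) and (5.24) give (5.16) w.h.p. Let $\Delta$ be given by Lemma 5.4. Its norm bound does not depend on $\mu$, so (5.24) yields $B(\Delta-v)=O(1/\mu)$. Define

$$x=\mu e_1+v-\Delta_{T_0},\qquad z'=\mu e_1+\Delta_{I^c}.$$

The signal $x$ is $k$-sparse, and $|Az'|-|Ax|=O(1/\mu)$ by (5.24).

The first $m$ columns of $A$ almost surely form an invertible matrix. We can therefore solve $Az=\operatorname{ph}(Az')\odot|Ax|$ with $z=z'+O(1/\mu)$. For large enough $\mu$, we have $\|z-z'\|_p^p\le1$ w.h.p. By Lemma 5.4 and (5.20),

$$\|z\|_p^p-\mu^p\le1+p^{-p}e^{-W}\Big(\frac{m-2k+2}{2+\lambda}+C\eta k\Big)\le(1-\delta/2+C\eta+o(1))k.$$

If $3\eta^2\le W$, then $\|\Delta\|_2\le K^2\rho=o(\sqrt k)$. All but $o(k)$ of the entries of $v-\Delta_{T_0}$ on $T_0$ then have modulus at least $1/2$, and hence

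$$\|x\|_p^p-\mu^p\ge(1-o(1))k.$$

For $\eta$ small in terms of $\delta$, we conclude that $|Az|=|Ax|$ and $\|z\|_p<\|x\|_p$ w.h.p. □

### 5.3. Proof of Theorem 3.3

In case (a), $M(x)=(2+\lambda)k=M+pk=(1+o(1))M$. In all three cases, $M$ is at least a fixed multiple of $(2+\lambda)k$. Theorem 3.1 with $t=k$ has $R=o(M)$, and gives recovery with probability at least $1-e^{-k}$ when $m\ge(1+\delta)M$. When $m\le(1-\delta)M$, Theorem 3.2 applies with every sufficiently small fixed parameter in place of $\delta$, so the recovery probability tends to zero. □
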